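\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}

\title{A Short Proof of Uniqueness in Radar Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A radar waveform is usually judged by its \emph{ambiguity function} (AF), so it is natural to ask how much of the AF identifies the waveform. The uniqueness theorem of Pinilla, Mishra, Sadler and Arguello states that almost every signal of length $N$ and bandwidth $B\le N/2$ is determined, up to trivial ambiguities, by $3B-1$ phaseless AF samples, and by $2B-1$ samples if its power spectrum is known. We give a short, self-contained proof. Three autocorrelation coefficients reveal, up to reflection, the sum of the zeros of the polynomial whose coefficients are the power spectrum. Classical zero flipping then yields first the spectral magnitudes and next the phases. For $B\ge2$ the proof uses only $3B-3$ and $2B-3$ samples, respectively, at explicit positions and under explicit conditions on the signal. The time-limited case follows by Fourier duality.
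\end{abstract}

\noindent\textbf{Keywords:} Ambiguity function, band-limited signals, phase retrieval, radar waveforms, zero flipping.

\section{Introduction}

A radar receiver locates a target in range and velocity by comparing the echo with shifted copies of the transmitted pulse. Since Woodward \cite{woodward}, the outcome of this comparison has been described by the \emph{ambiguity function} (AF). For a signal $\bx\in\mathbb{C}^N$, indexed modulo $N$, and with $\omega=e^{2\pi \mathrm{i}/N}$, the AF at delay $p$ and Doppler shift $k$ is
\begin{equation}\label{eq:af}
\bA_{\bx}[p,k]=\Bigl|\sum_{n=0}^{N-1}\bx[n]\,\overline{\bx[n-p]}\,\omega^{-nk}\Bigr|^2 .
\end{equation}
Recovering $\bx$ from these values is a phase retrieval (PR) problem. For the band-limited signals studied here, recovery is possible at best up to the following \emph{trivial ambiguities} and their compositions.
\begin{description}
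\item[T1] Rotation: $e^{\mathrm{i}\phi}\bx[n]$, with $\phi\in\mathbb{R}$.
\item[T2] Translation: $\bx[n-\tau]$, with $\tau\in\mathbb{R}$ (defined in Section~\ref{sec:problem} for non-integer $\tau$).
\item[T3] Reflection: $\bx[-n]$.
\item[T4] Modulation: $\omega^{qn}\bx[n]$, with $q\in\mathbb{Z}$.
\end{description}

The main theoretical result of Pinilla, Mishra, Sadler and Arguello \cite[Proposition~1]{pmsa} concerns signals whose spectrum occupies $B\le N/2$ consecutive frequencies. It states that almost all of them are determined up to trivial ambiguities by $3B-1$ entries of the AF when $N\ge4$, and by $2B-1$ entries together with the power spectrum when $N\ge3$. Here \emph{almost all} means outside the zero set of a nonzero polynomial. This paper gives a simpler proof of both statements.\footnote{The reflection \textbf{T3} is that of \cite[Definition~2]{pmsa} and \cite{wavex}. The introduction of \cite{pmsa} also conjugates the signal, but that operation changes $\bA[p,k]$ into $\bA[-p,k]$. The same introduction allows real parameters in \textbf{T2} and \textbf{T4}. Restricting \textbf{T4} to integers only strengthens the conclusion.}

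\subsection{Prior art}

The question of which signals share an AF was studied by de Buda \cite{debuda} for Hermite functions and by Jaming \cite{jaming} for compactly supported signals. Garrig\'os, Jaming and Poly \cite{gjp} proved that almost every finite sequence is determined by its complete AF up to trivial ambiguities; see also \cite[Theorem~4.3]{bgj}. Bendory, Edidin and Eldar \cite{frog} obtained a count of $3B$ measurements for the related problem of frequency-resolved optical gating. A count of this size for the AF appeared in \cite{banraw} and then in \cite{pmsa}. Later work on convex recovery adapts that argument \cite{wavemax} or quotes its conclusion \cite{wavex}. We know of no other proof. Table~\ref{tab:prior} compares the approaches.

All of these problems contain one-dimensional Fourier PR, whose solutions are obtained from one another by reflecting zeros of a polynomial in the unit circle \cite{bruck,bp15}. Generically, one end point of the signal singles out a solution. This is due to Xu, Yan and Chang \cite{xyc} for real signals and to Beinert and Plonka \cite{bp15} for complex ones. Beinert and Plonka later treated the modulus of an arbitrary entry, and the moduli of all entries \cite[Theorem~3.4 and Corollary~3.5]{bp18}, through a case analysis of monomials and a form of Sard's theorem.

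The proof in \cite{pmsa} applies these last two results repeatedly, in a recursion over the Doppler rows of the AF. Two points in its recovery of the power spectrum need further justification. It treats the modulus of the first Fourier coefficient as known, whereas the measurement it uses gives only the product of the first and last moduli. It also applies a statement about almost every complex vector to the power spectrum, which is real and so lies in a null set.

\begin{table}[t]
\centering\small
\caption{Uniqueness for almost all signals. Counts in parentheses assume a known power spectrum.}
\label{tab:prior}
\smallskip
\begin{tabular}{llp{8.2cm}}
\toprule
Work & AF measurements & Argument\\
\midrule
\cite{gjp,bgj} & all & Analysis of an equivalent matrix equation\\
\cite{pmsa} & $3B-1$ \ ($2B-1$) & Recursion over rows, using two theorems of \cite{bp18}\\
This paper, $B\ge2$ & $3B-3$ \ ($2B-3$) & Zero flipping and Vieta's formulas on two rows\\
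\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

Like \cite{pmsa}, we take our data from the Doppler rows $k=0$ and $k=1$. The observation that shortens the proof is that these rows give directly the \emph{ratio} of the two outermost values of the power spectrum at one end of the band. Row $0$ supplies the sum of two numbers, row $1$ supplies their product, and the choice between the two is exactly the reflection \textbf{T3}. The ratio equals minus the sum of the zeros of the polynomial underlying row $0$, and generically every flip of zeros changes that sum. Hence the power spectrum is determined, and the end-point argument of \cite{xyc,bp15} gives the phases.

The proof has no recursion over rows, quotes no uniqueness theorem, and avoids both points raised above. Its deepest algebraic input is the fundamental theorem on symmetric polynomials. Sums of zeros have been used before to tell solutions apart, in \cite[Section~2.3]{bgj} for Hermite functions and in the case $\ell=1$ of \cite[Theorem~3.1]{bp18}. To our knowledge, reading this sum from the two rows is new. The convergence results for the algorithms of \cite{pmsa} are a separate matter and are not treated here.

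Section~\ref{sec:problem} proves the band-limited result and deduces the time-limited one. Section~\ref{sec:summary} concludes.

Vectors and matrices are set in boldface and index sets in calligraphic type. A bar denotes complex conjugation, and $\tilde\bx[\ell]=\sum_{n=0}^{N-1}\bx[n]\omega^{-n\ell}$ is the discrete Fourier transform. Empty products equal $1$.

\section{Problem Formulation}\label{sec:problem}

We seek a fixed set of entries of the AF that separates almost every band-limited signal from all other signals of that bandwidth, apart from its trivial transforms. By Parseval's identity, \eqref{eq:af} can be written as
\begin{equation}\label{eq:freq}
N^2\bA_{\bx}[p,k]=\Bigl|\sum_{\ell=0}^{N-1}\tilde\bx[\ell+k]\,\overline{\tilde\bx[\ell]}\,\omega^{\ell p}\Bigr|^2 .
\end{equation}

\subsection{Uniqueness for band-limited signals}

\begin{definition}[$B$-band-limitedness]
We call $\bx\in\mathbb{C}^N$ $B$-band-limited if $\tilde\bx$ vanishes outside some band $q,\dots,q+B-1$, read modulo $N$. A property holds for almost all such signals if, for each band, it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of the coefficients $a_\ell=\tilde\bx[q+\ell]$, $0\le\ell<B$.
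\end{definition}

The translation \textbf{T2} multiplies $\tilde\bx[\ell]$ by $e^{-2\pi\mathrm{i}\ell\tau/N}$ for $q\le\ell<q+B$. When $N\ge2B-1$, the differences $-(B-1),\dots,B-1$ of frequencies in the band are distinct modulo $N$, so \textbf{T2} multiplies each sum in \eqref{eq:freq} by a number of modulus one. The other three operations change the sum in \eqref{eq:af} only by such a factor and, for \textbf{T3}, a conjugation. Thus \textbf{T1}--\textbf{T4} preserve both the AF and $B$-band-limitedness.

Let $d=B-1\ge1$. To a vector $\ba=(a_0,\dots,a_d)$ we attach the polynomials
\[
R_{\ba}(z)=\sum_{\ell=0}^{d}r_\ell z^\ell,\quad r_\ell=|a_\ell|^2,
\qquad\qquad
C_{\ba}(z)=\sum_{\ell=0}^{d-1}c_\ell z^\ell,\quad c_\ell=a_{\ell+1}\overline{a_\ell}.
\]
We need two lemmas. The first is classical \cite{bruck,bp15}, and we include its proof.

\begin{lemma}[Zero flipping]\label{lem:flip}
Let $P(z)=\gamma\prod_{j=1}^m(z-\alpha_j)$, with $\gamma$ and all $\alpha_j$ nonzero. Let $Q$ be a polynomial of degree at most $m$ such that $|Q|=|P|$ at $2m+1$ points of the unit circle. Then $|Q|=|P|$ on the whole circle, and
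\[
Q(z)=\lambda\gamma\prod_{j\notin\cI}(z-\alpha_j)\prod_{j\in\cI}(1-\overline{\alpha_j}z)
\]
for some $\cI\subseteq\{1,\dots,m\}$ and some $\lambda$ with $|\lambda|=1$.
\end{lemma}

\begin{proof}
The case $m=0$ is clear, so let $m\ge1$. The expression
\[
z^m\Bigl(Q(z)\overline{Q(1/\overline z)}-P(z)\overline{P(1/\overline z)}\Bigr)
\]
is a polynomial of degree at most $2m$ with $2m+1$ zeros, so it vanishes identically. Hence $|Q|=|P|$ on the circle, and $Q$ vanishes at $\alpha_m$ or at $1/\overline{\alpha_m}$. Divide $Q$ by $z-\alpha_m$ or by $1-\overline{\alpha_m}z$ accordingly, and divide $P$ by $z-\alpha_m$. These linear factors have equal moduli on the circle, so induction applies to the quotients.
\end{proof}

The second lemma says that, generically, every flip changes the sum of the zeros of $R_{\ba}$ and the modulus of the leading coefficient of $C_{\ba}$.

\begin{lemma}\label{lem:generic}
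For almost all $\ba\in\mathbb{C}^{d+1}$, no entry of $\ba$ vanishes, and the zeros $\alpha_1,\dots,\alpha_d$ of $R_{\ba}$ and $\beta_1,\dots,\beta_{d-1}$ of $C_{\ba}$, listed with multiplicity, satisfy
\begin{align}
\sum_{j\in\cI}\alpha_j&\ne\sum_{j\in\cI}1/\overline{\alpha_j}
&&\text{for all nonempty }\cI\subseteq\{1,\dots,d\},\label{eq:sum}\\
\prod_{j\in\cI}|\beta_j|&\ne1
&&\text{for all nonempty }\cI\subseteq\{1,\dots,d-1\}.\label{eq:prod}
\end{align}
\end{lemma}

\begin{proof}
Put $D=r_0r_1\cdots r_d$. For $D\ne0$ define
\[
F=\prod_{\cI,\cJ}\Bigl(\sum_{j\in\cI}\alpha_j-\sum_{j\in\cJ}1/\overline{\alpha_j}\Bigr),
\qquad
G=\prod_{\cI,\cJ}\Bigl(1-\prod_{j\in\cI}\beta_j\prod_{j\in\cJ}\overline{\beta_j}\Bigr),
\]
where $\cI$ and $\cJ$ run independently over the nonempty sets of indices. The factors with $\cI=\cJ$ show that $FG\neq0$ implies \eqref{eq:sum} and \eqref{eq:prod}.

Now $F$ is a symmetric polynomial in the $\alpha_j$ and, separately, in the $1/\overline{\alpha_j}$. By the fundamental theorem on symmetric polynomials and Vieta's formulas, it is a polynomial in the ratios $r_\ell/r_d$ and $r_\ell/r_0$. Likewise, $G$ is a polynomial in the ratios $c_\ell/c_{d-1}$ and their conjugates. So for a large integer $M$, both $D^MF$ and $D^MG$ are polynomials in the real and imaginary parts of $\ba$.

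Neither is identically zero. Indeed, any positive values of the $r_\ell$ are attained with $a_\ell=\sqrt{r_\ell}$, and any positive values of the $c_\ell$ with $a_0=1$, $a_{\ell+1}=c_\ell/a_\ell$. Let $\varepsilon=1/(d+1)$. If $R_{\ba}=(z+\varepsilon)^d$, the factors of $F$ are $|\cJ|/\varepsilon-|\cI|\varepsilon>0$. If $C_{\ba}=(z+\varepsilon)^{d-1}$, the factors of $G$ are $1-(-\varepsilon)^{|\cI|+|\cJ|}>0$. The conclusion therefore holds outside the zero set of the nonzero polynomial $D\cdot D^MF\cdot D^MG$.
\end{proof}

We sample the AF at the $B$ positions in $\cM_0$ and the $2B-3$ positions in $\cM_1$, where
\[
\cM_0=\{(p,0):0\le p\le B-1\},\qquad \cM_1=\{(p,1):0\le p\le 2B-4\}.
\]

\begin{proposition}\label{prop:main}
Let $B\ge2$ and $N\ge2B-1$. For almost all $B$-band-limited $\bx\in\mathbb{C}^N$, every $B$-band-limited $\by\in\mathbb{C}^N$ that satisfies either of the following conditions equals $\bx$ up to trivial ambiguities:
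\begin{enumerate}
\item[(i)] $\bA_{\by}=\bA_{\bx}$ at the $3B-3$ positions in $\cM_0\cup\cM_1$;
\item[(ii)] $\bA_{\by}=\bA_{\bx}$ at the $2B-3$ positions in $\cM_1$, and $|\tilde\by[\ell]|=|\tilde\bx[\ell]|$ for all $\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use \textbf{T4} to move both bands to $0,\dots,d$, with the same modulation for both signals in case (ii). Let $\ba$ and $\bb$ be the coefficient vectors of $\bx$ and $\by$, and write $s_\ell=|b_\ell|^2$. We assume that $\ba$ satisfies the conclusion of Lemma~\ref{lem:generic}; nothing is assumed about $\bb$.

\medskip\noindent\textbf{Step 0: From samples to polynomials.}
Since $N\ge d+2$, equation \eqref{eq:freq} gives
\[
N^2\bA_{\bx}[p,0]=|R_{\ba}(\omega^p)|^2,\qquad N^2\bA_{\bx}[p,1]=|C_{\ba}(\omega^p)|^2,
\]
and the same for $\by$ and $\bb$. The samples in $\cM_1$ give $|C_{\bb}|=|C_{\ba}|$ at $2d-1$ points of the circle, so Lemma~\ref{lem:flip} applies to $P=C_{\ba}$, $Q=C_{\bb}$. In case (ii) we go directly to Step~3. In case (i), because $R_{\ba}$ and $R_{\bb}$ have real coefficients, the samples in $\cM_0$ give $|R_{\bb}|=|R_{\ba}|$ at the $2d+1$ distinct points $\omega^{-d},\dots,\omega^d$. So the lemma also applies to $P=R_{\ba}$, $Q=R_{\bb}$.

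\medskip\noindent\textbf{Step 1: The ratio at the band edge.}
Expand $|R_{\ba}|^2$ and $|C_{\ba}|^2$ on the circle in powers of $z$. The coefficients of $z^d$ and $z^{d-1}$ in the first, and the squared modulus of the coefficient of $z^{d-1}$ in the second, are
\[
r_0r_d,\qquad r_0r_{d-1}+r_1r_d,\qquad |c_{d-1}\overline{c_0}|^2=(r_0r_{d-1})(r_1r_d).
\]
By Step~0, these three numbers are the same for $\bb$. Thus $s_0s_d=r_0r_d\ne0$, and the pairs $\{s_0s_{d-1},s_1s_d\}$ and $\{r_0r_{d-1},r_1r_d\}$ coincide, having the same sum and the same product. Reversing $\bb$ is a composition of \textbf{T3} and \textbf{T4}, so it preserves (i), and it interchanges the members of the first pair. We may therefore assume that $s_0s_{d-1}=r_0r_{d-1}$. Dividing by $s_0s_d=r_0r_d$ gives
\begin{equation}\label{eq:ratio}
s_{d-1}/s_d=r_{d-1}/r_d .
\end{equation}

\medskip\noindent\textbf{Step 2: The magnitudes.}
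By Lemma~\ref{lem:flip}, the zeros of $R_{\bb}$ are those of $R_{\ba}$ with $\alpha_j$ replaced by $1/\overline{\alpha_j}$ for $j$ in some set $\cI$. By \eqref{eq:ratio} and Vieta's formula, the sum of the zeros is unchanged, so \eqref{eq:sum} forces $\cI=\emptyset$. Hence $R_{\bb}$ is $R_{\ba}$ times a constant of modulus one, and $|b_\ell|=|a_\ell|$ for all $\ell$.

\medskip\noindent\textbf{Step 3: The phases.}
In both cases we now have $b_\ell=u_\ell a_\ell$ with $|u_\ell|=1$, so the leading coefficient of $C_{\bb}$ has modulus $|c_{d-1}|$. By Lemma~\ref{lem:flip}, this modulus also equals $|c_{d-1}|\prod_{j\in\cI}|\beta_j|$, where $\cI$ now indexes the flipped zeros of $C_{\ba}$. So \eqref{eq:prod} forces $\cI=\emptyset$, and $C_{\bb}=\lambda C_{\ba}$ with $|\lambda|=1$. Comparing coefficients gives $u_{\ell+1}\overline{u_\ell}=\lambda$ for $0\le\ell<d$. Therefore $b_\ell=u_0\lambda^\ell a_\ell$ for all $\ell$, which is a composition of \textbf{T1} and \textbf{T2}.
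\end{proof}

For $B=1$, either the power spectrum or the single sample $\bA_{\bx}[0,0]=|a_0|^4/N^2$ determines $\bx$ up to \textbf{T1} and \textbf{T4}. The condition $B\le N/2$ implies $N\ge2B-1$, and additional samples cannot destroy uniqueness. Both statements of \cite[Proposition~1]{pmsa} thus follow in their full range.

\begin{remark}
Row $0$ alone does not determine the power spectrum up to reflection. The spectra $(6,5,1)$ and $(3,7,2)$ correspond to $(z+2)(z+3)$ and $(1+2z)(z+3)$, which have equal moduli on the circle. Their pairs in Step~1 are $\{30,5\}$ and $\{21,14\}$. Row $0$ sees the common sum $35$, while row $1$ sees the different products $150$ and $294$.
\end{remark}

\subsection{Uniqueness for time-limited signals}

\begin{definition}[$S$-time-limitedness]
We call $\bx\in\mathbb{C}^N$ $S$-time-limited if it vanishes outside some interval $q,\dots,q+S-1$, read modulo $N$.
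\end{definition}

For these signals, \emph{almost all} refers to the $S$ entries in the interval, and translation and modulation exchange roles. Translations are by integers, and a modulation multiplies $\bx[n]$ by $e^{\mathrm{i}\theta n}$ for $q\le n<q+S$, with $\theta\in\mathbb{R}$. Together with the case $S=1$, which is immediate as above, the next statement gives \cite[Corollary~1]{pmsa}.

\begin{corollary}
Let $S\ge2$ and $N\ge2S-1$. Almost all $S$-time-limited $\bx\in\mathbb{C}^N$ are determined among $S$-time-limited signals, up to trivial ambiguities, by the $3S-3$ samples
\[
\bA_{\bx}[0,-k]\quad(0\le k\le S-1),\qquad \bA_{\bx}[1,-k]\quad(0\le k\le 2S-4).
\]
If all the moduli $|\bx[n]|$ are known, the $2S-3$ samples in the second group suffice.
\end{corollary}

\begin{proof}
Let $\bw$ be the signal with $\tilde\bw=\bx$. It is $S$-band-limited, and comparing \eqref{eq:af} with \eqref{eq:freq} gives $N^2\bA_{\bw}[p,k]=\bA_{\bx}[k,-p]$. Apply Proposition~\ref{prop:main} to $\bw$. The operations \textbf{T1}--\textbf{T4} on $\bw$ act on $\bx$ as rotation, modulation, reflection and integer translation, respectively.
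\end{proof}

\section{Summary}\label{sec:summary}

Two rows of the AF determine two polynomials up to flips of their zeros. Their extreme autocorrelation coefficients fix the sum of the zeros of the first polynomial, up to reflection of the signal. For almost all signals this fixes the first polynomial, which in turn fixes the modulus of the leading coefficient of the second and excludes its flips as well. For $B\ge2$ this proves uniqueness from $3B-3$ samples, or from $2B-3$ when the power spectrum is known. The argument concerns exact data. It gives no stability estimate, and we do not claim that these counts are minimal.

\end{document}
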